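\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Csum}{\mathcal{C}_{sum}}
\allowdisplaybreaks

\title{\LARGE A Short Converse for the Sum Capacity of the Discrete Memoryless Interference Channel with One-Sided Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Zhu and Chen that treating interference as noise achieves the sum capacity of a finite-alphabet Z-interference channel with weak, that is, stochastically degraded, interference. Apart from the steps of the single-user converse, the proof consists of one application of the data processing inequality for relative entropy. It uses no auxiliary random variable, no side information, and no joint distribution of the two outputs. The same step is then applied to channels with mixed interference in the sense of Zhu and Chen. There the sum capacity is expressed with a binary time-sharing variable, and an example shows that this variable, which is absent from their formula, cannot be dropped in general.
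\end{abstract}

\section{Introduction}\label{sec:intro}
In an interference channel (IC), two senders share a medium and each receiver wants the message of its own sender only. Classical capacity results cover strong interference \cite{CostaElGamal}, a class of deterministic channels \cite{ElGamalCosta}, and certain degraded channels \cite{Benzel,LiuUlukus}. For the Gaussian IC, the sum capacity is also known under one-sided weak interference \cite{Sason}, noisy interference \cite{SKC,MK,AV}, and mixed interference \cite{MK}.

Zhu and Chen \cite{ZC,ZCjournal} carried the one-sided result over to the discrete memoryless IC (DMIC). Their main theorem says that treating interference as noise is sum-rate optimal when the interference is one-sided and degraded. Their converse introduces an auxiliary random variable, verifies several Markov chains for it, and then eliminates it. Farsani \cite{Farsani} and Farsani and Khandani \cite{FK} obtained results of this kind under less noisy conditions, the latter by the Csisz\'ar sum identity. The shortest earlier route known to us is to specialize the outer bound of Tuninetti \cite{Tuninetti}, which builds on Kramer \cite{Kramer}; see also \cite{RTD}. That route gives one receiver side information and later shows it to be useless.

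This paper proves the theorem of Zhu and Chen without adding anything to the Fano bound that must later be removed. The idea is to compare two effects of dependence among the letters of the interfering codeword. It lowers the mutual information of the interfering pair by a relative entropy. It raises the mutual information of the other pair by at most a second relative entropy. The two distributions in the second are those in the first, passed through a common channel. Hence the gain never exceeds the loss.

The ingredients are old. The relative entropy in question is Watanabe's total correlation \cite{Watanabe}, and it is well known not to increase under letter-by-letter processing. That a receiver can profit from memory in a disturbance is classical \cite{Wolfowitz}. The way we pair two entropies in the Fano bound is borrowed from the Gaussian converses in \cite{SKC,MK,AV}, where the pair is bounded by a Gaussian extremal inequality. Our contribution is to observe that data processing bounds this pair for every channel of Zhu and Chen, and that their converse needs nothing else.

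Section~\ref{sec:prelim} fixes the model and lists the textbook facts that are used. Section~\ref{sec:weak} proves the theorem, compares the proof with the earlier ones, and extends it to the less noisy condition. Section~\ref{sec:mixed} treats mixed interference and corrects the formula given for it in \cite{ZC,ZCjournal}. Closing comments are in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Discrete Memoryless Interference Channels}
A DMIC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ and a transition probability $p(y_1y_2|x_1x_2)$ that acts independently at each time. In a code of length $n$, sender $k$ maps a message, uniform over $2^{nR_k}$ values, to a codeword $X_k^n$. The two messages are independent. Receiver $k$ estimates its message from $Y_k^n$, with average error probability $\lambda_k$. The sum capacity $\Csum$ is the supremum of $R_1+R_2$ over sequences of codes with $\lambda_1,\lambda_2\to0$.

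Logarithms are in base $2$. The symbol $p(\cdot)$ denotes the distribution of the variables named by its arguments, so the marginal $p(y_{2i})$ of a code may vary with $i$. We write $Y_{k,i+1}^n$ for $(Y_{k,i+1},\ldots,Y_{kn})$.

\subsection{Existing Results for Single-User Channels}
We use the two halves of Shannon's coding theorem in the following forms \cite[Ch.~7]{CT}.

\emph{Random coding.} If a codebook of rate $R<I(X;Y)$ for a discrete memoryless channel is drawn i.i.d.\ from $p(x)$, then the error probability of joint typicality decoding, averaged over codebooks, tends to zero.

\emph{Fano's inequality.} Applied at each receiver of a DMIC, it gives
\begin{equation}\label{eq:fano}
n(R_1+R_2-\epsilon_n)\le I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n),
\end{equation}
where $\epsilon_n\to0$ if $\lambda_1,\lambda_2\to0$.

\subsection{Useful Properties of Entropy and Relative Entropy}
Three standard facts \cite{CT} are needed.
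\begin{itemize}
\item Subadditivity: $H(Y^n)\le\sum_iH(Y_i)$.
\item Memorylessness: $H(Y^n|X^n)=\sum_iH(Y_i|X_i)$ if $p(y^n|x^n)=\prod_ip(y_i|x_i)$.
\item Data processing: if a channel $K$ maps the distributions $P,\tilde P$ to $PK,\tilde PK$, then $D(PK\|\tilde PK)\le D(P\|\tilde P)$.
\end{itemize}
The first two are those of the single-user converse. The third is the log-sum inequality, applied for each output $b$ to the numbers $P(a)K(b|a)$ and $\tilde P(a)K(b|a)$, and then summed over $b$.

\section{The DMZIC with Weak Interference}\label{sec:weak}
\subsection{Channel Model and Sum Capacity}
\begin{definition}
A DMIC is a \emph{Z-interference channel} (DMZIC) if $p(y_2|x_1x_2)=p(y_2|x_2)$. It has \emph{weak interference} if, in addition,
\begin{equation}\label{eq:weak}
p(y_1|x_1x_2)=\sum_{y_2}p(y_2|x_2)\,p'(y_1|x_1y_2)
\end{equation}
for some transition probability $p'$.
\end{definition}

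This is the stochastic degradedness condition of \cite{ZC}. It includes the physically degraded case $p(y_1y_2|x_1x_2)=p(y_2|x_2)p'(y_1|x_1y_2)$.

\begin{theorem}[Zhu and Chen]\label{thm:main}
Every DMZIC with weak interference has
\begin{equation}\label{eq:main}
\Csum=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For achievability, draw two independent i.i.d.\ codebooks from $p(x_1)$ and $p(x_2)$. Averaged over the other codebook, pair $k$ sees the memoryless channel $p(y_k|x_k)$. By random coding, the mean of $\lambda_1+\lambda_2$ tends to zero for rates approaching $I(X_k;Y_k)$, and some pair of codebooks does as well as the mean.

For the converse, take any code and fix a codeword $x_1^n$. By (\ref{eq:weak}) and the independence of the inputs, the channel
\begin{equation}\label{eq:K}
K(y_1^n|y_2^n)=\prod_{i=1}^np'(y_{1i}|x_{1i}y_{2i})
\end{equation}
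maps $p(y_2^n)$ to $p(y_1^n|x_1^n)$. For the same reason its $i$th factor maps $p(y_{2i})$ to $p(y_{1i}|x_{1i})$. Data processing therefore gives
\begin{equation}\label{eq:dpi}
D\Big(p(y_1^n|x_1^n)\Big\|\prod_ip(y_{1i}|x_{1i})\Big)
\le D\Big(p(y_2^n)\Big\|\prod_ip(y_{2i})\Big).
\end{equation}
Averaged over $x_1^n$, this reads
\begin{equation}\label{eq:key}
\sum_iH(Y_{1i}|X_{1i})-H(Y_1^n|X_1^n)\le\sum_iH(Y_{2i})-H(Y_2^n).
\end{equation}
Now write (\ref{eq:fano}) in entropies:
\begin{align*}
&n(R_1+R_2-\epsilon_n)\\
&\le H(Y_1^n)+\big[H(Y_2^n)-H(Y_1^n|X_1^n)\big]-H(Y_2^n|X_2^n)\\
&\le\sum_{i=1}^n\big(I(X_{1i};Y_{1i})+I(X_{2i};Y_{2i})\big).
\end{align*}
The last step applies subadditivity to the first term, (\ref{eq:key}) to the bracket, and memorylessness to the last term. Since $X_{1i}$ and $X_{2i}$ are independent, each summand is at most the right side of (\ref{eq:main}). Divide by $n$ and let $n\to\infty$.
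\end{IEEEproof}

\textit{Remark 1:} The right side of (\ref{eq:key}) equals $\sum_iI(X_{2i};Y_{2i})-I(X_2^n;Y_2^n)$, the loss of pair $2$. The left side is at least $I(X_1^n;Y_1^n)-\sum_iI(X_{1i};Y_{1i})$, the gain of pair $1$. For instance, let $Y_2=X_2$ and $Y_1=X_1\oplus X_2\oplus Z$ be binary, with independent noise $Z\sim\mathrm{Bern}(\delta)$, and let sender $2$ transmit one uniform bit twice. The right side is then $1$ and the left side is $1-h_2(2\delta(1-\delta))$, where $h_2$ is the binary entropy function.

\subsection{Comparison with Earlier Converses}
The converse in \cite{ZC,ZCjournal} takes nine displayed steps after Fano's inequality. It expands the mutual informations in time, introduces $U_i=Y_2^{i-1}$, and establishes two multi-letter Markov chains by the rules of conditional independence. It then removes $U_i$ by means of $I(U;Y_1|X_1)\le I(U;Y_2)$. The converse in \cite{FK} conditions on both past and future outputs and uses the Csisz\'ar sum identity. None of these devices appears above.

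Tuninetti evaluates her bound \cite[Th.~1]{Tuninetti} on Gaussian Z-channels, and the same evaluation works here. One first replaces the channel by its physically degraded version. Written out for two users, the argument is then
\begin{align*}
&I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\\
&\le I(X_1^n;Y_1^n)+I(X_2^n;X_1^nY_1^nY_2^n)\\
&=I(X_1^n;Y_1^n)+I(X_2^n;Y_1^nY_2^n|X_1^n)\\
&=I(X_1^nX_2^n;Y_1^n)+I(X_2^n;Y_2^n|X_1^nY_1^n)\\
&\le\textstyle\sum_i\big(I(X_{1i}X_{2i};Y_{1i})+I(X_{2i};Y_{2i}|X_{1i}Y_{1i})\big)\\
&=\textstyle\sum_i\big(I(X_{1i};Y_{1i})+I(X_{2i};Y_{1i}Y_{2i}|X_{1i})\big)\\
&=\textstyle\sum_i\big(I(X_{1i};Y_{1i})+I(X_{2i};Y_{2i})\big).
\end{align*}
The first three steps add side information and regroup. The fourth expands into four entropies and bounds each. The last two undo the regrouping and remove the side information.

The two proofs discard the same quantity: on the physically degraded channel, the slack in (\ref{eq:key}) is $\sum_iH(Y_{2i}|X_{1i}Y_{1i})-H(Y_2^n|X_1^nY_1^n)$. The simplification is that (\ref{eq:dpi}) lets us do the work of the fourth step directly on the Fano bound. The other five steps and the change of channel are not needed, and no information measure in our proof involves more than two of the four channel variables.

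\subsection{Extension to the Less Noisy Condition}
Formula (\ref{eq:main}) is known to hold under a weaker hypothesis; see \cite{ZCjournal,Farsani} and \cite[Th.~1]{FK}. The present method loses none of this generality. We exchange the outputs one letter at a time, a standard device in the comparison of channels \cite{KM}.

\begin{theorem}\label{thm:ln}
If a DMZIC satisfies $I(U;Y_1|X_1)\le I(U;Y_2)$ for all distributions $p(x_1)p(ux_2)p(y_1y_2|x_1x_2)$, then its sum capacity is given by (\ref{eq:main}).
\end{theorem}

\begin{IEEEproof}
Only (\ref{eq:dpi}) used degradedness. Condition throughout on $X_1^n=x_1^n$. Then $Y_2^n$ keeps its distribution and $Y_{1i}$ has distribution $p(y_{1i}|x_{1i})$. With $T(A^m)=\sum_jH(A_j)-H(A^m)$, inequality (\ref{eq:dpi}) thus says $T(Y_1^n)\le T(Y_2^n)$. For $U=(Y_1^{i-1},Y_{2,i+1}^n)$,
\[
T(Y_1^i,Y_{2,i+1}^n)-T(Y_1^{i-1},Y_{2,i}^n)=I(U;Y_{1i})-I(U;Y_{2i}).
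\]
Given $(U,X_{2i})$, the outputs at time $i$ follow the channel law. So the hypothesis, with the constant input $x_{1i}$, makes this difference nonpositive. Sum over $i$.
\end{IEEEproof}

\section{The DMIC with Mixed Interference}\label{sec:mixed}
\begin{definition}
Following \cite{ZC}, a DMIC has \emph{mixed interference} if
\begin{equation}\label{eq:mix1}
p(y_1y_2|x_1x_2)=p(y_2|x_1x_2)\,p'(y_1|x_1y_2)
\end{equation}
for some $p'$, and every product input distribution satisfies
\begin{equation}\label{eq:mix2}
I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2).
\end{equation}
\end{definition}

Theorem~3 of \cite{ZC} and of \cite{ZCjournal} gives the sum capacity of such a channel as
\begin{equation}\label{eq:old}
\max_{p(x_1)p(x_2)}\big\{I(X_2;Y_2|X_1)+\min_{k=1,2}I(X_1;Y_k)\big\}.
\end{equation}
The converse there bounds the sum rate by two time averages. The smaller of two averages can exceed the average of the smaller terms, so (\ref{eq:old}) does not follow, and Example~\ref{ex:ts} shows that it can fail. We prove the formula that those two bounds do give. No novelty is claimed for the bounds; see also \cite[Th.~III.6]{Farsani} for mixed interference under a less noisy condition.

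\begin{theorem}\label{thm:mixed}
Every DMIC satisfying (\ref{eq:mix1}) and (\ref{eq:mix2}) has
\begin{equation}\label{eq:mixed}
\Csum=\max\big\{I(X_2;Y_2|X_1Q)+\min_{k=1,2}I(X_1;Y_k|Q)\big\},
\end{equation}
where the maximum is over $p(q)p(x_1|q)p(x_2|q)$ with binary $Q$.
\end{theorem}

\begin{IEEEproof}
Achievability is by coded time sharing and successive decoding. Draw $q^n$ i.i.d.\ from $p(q)$, reveal it to all terminals, and draw the codewords of sender $k$ independently from $\prod_ip(x_{ki}|q_i)$. Both receivers decode message $1$ by joint typicality. Receiver $2$ then decodes message $2$, knowing $x_1^n$. By the packing lemma \cite[Ch.~3]{EGK}, the mean error probabilities vanish if $R_1<\min_kI(X_1;Y_k|Q)$ and $R_2<I(X_2;Y_2|X_1Q)$.

For the converse, fix $x_1^n$. By (\ref{eq:mix1}), the channel (\ref{eq:K}) maps $p(y_2^n|x_1^n)$ to $p(y_1^n|x_1^n)$, and its $i$th factor maps $p(y_{2i}|x_{1i})$ to $p(y_{1i}|x_{1i})$. Hence (\ref{eq:key}) holds with $\sum_iH(Y_{2i}|X_{1i})-H(Y_2^n|X_1^n)$ on the right. Independence of the inputs gives $I(X_2^n;Y_2^n)\le I(X_2^n;Y_2^n|X_1^n)$. As in Theorem~\ref{thm:main}, therefore,
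\begin{align}
&n(R_1+R_2-\epsilon_n)\nonumber\\
&\le H(Y_1^n)+\big[H(Y_2^n|X_1^n)-H(Y_1^n|X_1^n)\big]\nonumber\\
&\qquad-H(Y_2^n|X_1^nX_2^n)\nonumber\\
&\le\sum_{i=1}^n\big(I(X_{1i};Y_{1i})+I(X_{2i};Y_{2i}|X_{1i})\big).\label{eq:b1}
\end{align}

The second bound is due to Costa and El Gamal \cite{CostaElGamal}; we include a proof. Let $V_i=(Y_1^{i-1},Y_{2,i+1}^n)$. Since the channel is memoryless,
\begin{align*}
&I(X_1^n;V_iY_{1i}|X_2^n)-I(X_1^n;V_iY_{2i}|X_2^n)\\
&=I(X_{1i};Y_{1i}|V_iX_2^n)-I(X_{1i};Y_{2i}|V_iX_2^n)\le0.
\end{align*}
The inequality is (\ref{eq:mix2}): given $(V_i,X_2^n)$, the input $X_{2i}$ is constant, so the inputs at time $i$ have a product distribution. The sum over $i$ telescopes to $I(X_1^n;Y_1^n|X_2^n)\le I(X_1^n;Y_2^n|X_2^n)$. With (\ref{eq:fano}) and the independence of the inputs,
\begin{align}
n(R_1+R_2-\epsilon_n)&\le I(X_1^n;Y_1^n|X_2^n)+I(X_2^n;Y_2^n)\nonumber\\
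&\le I(X_1^nX_2^n;Y_2^n)\nonumber\\
&\le\sum_{i=1}^nI(X_{1i}X_{2i};Y_{2i}).\label{eq:b2}
\end{align}

Divided by $n$, the right sides of (\ref{eq:b1}) and (\ref{eq:b2}) form a point in the convex hull of the pairs
\[
\big(I(X_2;Y_2|X_1)+I(X_1;Y_k)\big)_{k=1,2}
\]
generated by product inputs. These pairs form a compact connected subset of $\mathbb R^2$. By the Fenchel--Eggleston--Carath\'eodory theorem \cite[App.~A]{EGK}, each point in the convex hull of such a set is a convex combination of two of its points. This yields a binary $Q$ and proves (\ref{eq:mixed}).
\end{IEEEproof}

The following deterministic channel separates (\ref{eq:old}) from the sum capacity.

\begin{example}\label{ex:ts}
Let $G=\mathbb Z_{16}$, $\mathcal X_1=G\cup G^3$ and $\mathcal X_2=G\cup\{*\}$, and let $e$ be an erasure symbol. Set
\[
(Y_1,Y_2)=\begin{cases}
(X_1,\,X_1+X_2),&X_1\in G,\ X_2\in G,\\
(e,\,X_1),&X_1\in G^3,\ X_2=*,\\
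(e,\,e),&\text{otherwise.}
\end{cases}
\]
If $Y_2\in G$ then $Y_1=X_1=Y_2-X_2$, and otherwise $Y_1=e$. So $Y_1$ is a function of $(X_1,Y_2)$, which gives (\ref{eq:mix1}), and also a function of $(X_2,Y_2)$, which gives (\ref{eq:mix2}).

Take messages $u,v\in G^3$. In four channel uses, sender $1$ transmits $u_1,u_2,u_3,u$ and sender $2$ transmits $v_1,v_2,v_3,*$. Receiver $1$ reads $u$ directly. Receiver $2$ obtains $u+v$ and $u$, hence $v$. There are no errors, so $\Csum\ge24/4=6$.

Now take any product input. Put $\alpha=\Pr\{X_1\in G\}$, $\beta=\Pr\{X_2\in G\}$ and $t=\sqrt{\alpha\beta}$. The first of the three cases has probability $t^2$, and the second has probability $(1-\alpha)(1-\beta)\le(1-t)^2$. Therefore
\[
I(X_2;Y_2|X_1)+I(X_1;Y_2)\le\log3+4t^2+12(1-t)^2,
\]
because the left side is $H(Y_2)$. Similarly $H(Y_1)\le1+4t^2$. Given $X_1$, only two of the cases are possible, and $Y_2$ is determined in every case but the first. Thus $H(Y_2|X_1)\le1+4t^2$, and
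\[
I(X_2;Y_2|X_1)+I(X_1;Y_1)\le2+8t^2.
\]
For $t\le1/2$ the second bound is at most $4$. For $t\ge1/2$ the first is at most $4+\log3$, since it is convex in $t$ and takes this value at $t=1/2$ and $t=1$. Hence (\ref{eq:old}) is at most $4+\log3<6\le\Csum$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For a DMZIC with weak interference, the sum capacity converse is the single-user converse together with one data processing inequality: dependence among the interfering letters costs their own pair at least as much as it gains the other. The same inequality gives one of the two sum-rate bounds under mixed interference, where the resulting formula must in general retain a time-sharing variable.

Zhu and Chen also asked whether (\ref{eq:main}) holds when one assumes only $I(X_2;Y_1|X_1)\le I(X_2;Y_2)$ for product inputs. Our proofs of (\ref{eq:dpi}) use degradedness or the less noisy condition, so they do not answer that question.

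\end{document}
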